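# MINIMAX RATES UNDER A SMOOTH DENSITY RATIO OF MARGINALS TO JOINT: APPLICATIONS TO CONTINUOUS TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effects of a continuous treatment are often estimated by weighting with the ratio of the product of the treatment and covariate marginals to their joint density. This paper studies the best attainable accuracy when the ratio is $a$-Hölder and the outcome regression is $b$-Hölder. The densities are bounded above and away from zero on unit cubes, but need not be smooth. Let $d_T\le d_X$ be the dimensions of the treatment and covariates, $d=d_T+d_X$, and $s=a+b$. If $a/b\ge d_T/d$, which holds whenever $a\ge b/2$, the minimax rate has three phases. It is $n^{-1/2}$ for $s\ge d/2$, it is $n^{-2s/(d+2s)}$ for $(d_X-d_T)/2<s<d/2$, and it is $n^{-s/d_X+o(1)}$ for smaller $s$. In the middle phase, root-$n$ estimation is impossible, yet ignorance of the marginals does not affect the rate. For all $a,b>0$, we also characterize exactly when each of the first two exponents is the minimax exponent. The upper bounds are attained by weights that do not use the outcomes. The rates apply to every coefficient of a least square approximation to the dose-response curve by finitely many smooth functions.

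## 1. Introduction

Weighting by a density ratio transfers an average from the population that was sampled to one that was not. For a continuous treatment $T$ and covariates $X$, the relevant ratio is

$$r_0(t,x)=\frac{f_T(t)f_X(x)}{f_{TX}(t,x)},$$

the stabilized weight of Robins, Hernán and Brumback (2000). It makes the treatment independent of the covariates and preserves both marginals. Ai *et al.* (2021) built a general class of treatment effect parameters on this weight. Matsushita, Otsu and Takahata (2023) estimated it by the least square method of Kanamori, Hido and Sugiyama (2009). The appeal of their proposal is that one approximates only the ratio, and none of the three densities in it.

This raises a question about the limits of the direct approach. If only the ratio and the outcome regression are regular, how well can a causal effect be estimated, and how much is lost by not knowing the densities? We study the question for

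$$\theta=E[r_0(T,X)Y]=\iint \mu(t,x)f_T(t)f_X(x)\,dt\,dx,\qquad \mu(t,x)=E[Y|T=t,X=x].\tag{1}$$

Each estimating equation of Ai *et al.* (2021) has this form for a suitable choice of $Y$.

Let $r_0$ and $\mu$ have Hölder smoothness $a$ and $b$, and let the densities be merely bounded above and away from zero. Write $s=a+b$ and $d=d_T+d_X$. Since (1) is symmetric in $T$ and $X$, we take $d_T\le d_X$. When $a/b\ge d_T/d$, our main result (Theorem 3) gives the following rates.

| Smoothness | Minimax rate |
|---|---|
| $s\ge (d_X+d_T)/2$ | $n^{-1/2}$ |
| $(d_X-d_T)/2<s<(d_X+d_T)/2$ | $n^{-2s/(d+2s)}$ |
| $s\le (d_X-d_T)/2$ | $n^{-s/d_X+o(1)}$ |

In the first two rows, the rate is the same as if both marginals were known to be uniform. When $d_T=d_X$, the third row is empty. For a scalar treatment with Lipschitz $r_0$ and $\mu$, the exponent is $1/2$ with up to three covariates, $4/9$ with four, and $2/d_X$ with five or more.

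These rates depend on the numerator of $r_0$ being a product. For a general density ratio of the same smoothness, no estimator improves on $n^{-s/d-o(1)}$ (Remark 2), which is polynomially slower whenever $s<d/2$. To do better, one has to work on cubes so small that most of them contain no observation. The moments of a general numerator on such a cube cannot be learned. The moments of a product of marginals can, because they factor into moments of two strips that are well populated. This works until the covariate strips empty out, at width $n^{-1/d_X}$, and that barrier produces the third row.

The literature on weighting for continuous treatments has concentrated on smooth problems. With the usual Hölder approximation rates, Proposition 1 of Matsushita, Otsu and Takahata (2023) requires $s>d$. Ai, Huang and Zhang (2026) use least square weights for uniform inference on dose-response functions, again with far fewer than $n$ basis functions. Sengupta and Imai (2026) prove asymptotic normality of balancing estimators under a correctly specified outcome basis. Bonvini and Kennedy (2022) give higher-order estimators for a different target, the dose-response curve at a point.

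The closest results concern binary treatments and missing data. Robins *et al.* (2008, 2009, 2017) found the threshold $s=d/2$ and the rate $n^{-2s/(d+2s)}$ below it, with $d$ the number of covariates. Their estimators require a smooth design density. Liu *et al.* (2017) removed that requirement in the root-$n$ range. Below the threshold, optimality results for these parameters have relied on a smooth or known design (see also McClean *et al.*, 2024). Aronow and Lopatto (2026) and Hou and Li (2026) show that a rough design does slow estimation in related problems. We are not aware of an earlier determination of the minimax rate for (1) below the root-$n$ threshold.

Several of our tools come from this literature. Discarding high-resolution terms of a multilinear form goes back to Kerkyacharian and Picard (1996) and Robins *et al.* (2008, 2017). Correcting an estimated inverse Gram matrix by a Neumann series follows Liu *et al.* (2017). The lower bounds use the mixtures of Birgé and Massart (1995) and Robins *et al.* (2009). They also use moment matching, as in Lepski, Nemirovski and Spokoiny (1999), Wu and Yang (2016) and, for rough designs, Aronow and Lopatto (2026). The new step in the upper bound is an expansion in which every matrix to be inverted belongs to a well populated cube or strip, although the expansion uses far more than $n$ cells. A two-scale lower bound shows that the resulting condition for the middle exponent is necessary.

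One region is left open. When $a/b<\min\{d_T/d,\ 1/2-s/d\}$, we prove that the rate is polynomially slower than $n^{-2s/(d+2s)}$ and polynomially faster than $n^{-s/d}$, but we do not identify its exponent.

Section 2 introduces local least square approximations (Section 2.1), constructs the estimator (Section 2.2), and states the rates (Section 2.3). Section 3 applies them to treatment effect parameters. All proofs are in Appendix A.

## 2. Estimation under the product of marginals

### 2.1. Local least square approximations

Let $\{Y_i,T_i,X_i\}_{i=1}^n$ be a random sample, with $Z=(T,X)$ taking values in $\mathcal T\times\mathcal X=[0,1]^{d_T}\times[0,1]^{d_X}$ and $1\le d_T\le d_X$. Let $P$ be the law of $Z$ and $Q$ the product of its two marginals, so that $r_0=dQ/dP$ and $\theta=\int\mu\,dQ$.

A *cube of level $j$* is a dyadic cube $A=A_T\times A_X$ of side $2^{-j}$. The sets $A_T\times\mathcal X$ and $\mathcal T\times A_X$ are *strips of level $j$*. Let $A_j(z)$ be the cube of level $j$ containing $z$. For a function $f$ and a random variable $V$, put

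$$\langle f\rangle_j(z)=2^{jd}\int_{A_j(z)}f\,dQ,\qquad [V]_j(z)=2^{jd}E[V\,1\{Z\in A_j(z)\}].$$

Fix an integer $\ell$. Let $\psi_j(z)$ be the vector of monomials of degree at most $\ell$ in each coordinate of $2^jz-\lfloor 2^jz\rfloor$. For a level $p$ specified below, the $L^2(P)$ projections of $r_0$ and $\mu$ on piecewise polynomials are

$$\bar r=\psi_p'H^{-1}\langle\psi_p\rangle_p,\qquad \bar\mu=\psi_p'H^{-1}[\psi_pY]_p,\qquad H=[\psi_p\psi_p']_p.\tag{2}$$

The function $\bar r$ is the population version of the ratio estimator of Matsushita, Otsu and Takahata (2023). We also use the $L^2(Q)$ projections

$$\Pi_jf=\psi_j'G_j^{-1}\langle\psi_jf\rangle_j,\qquad G_j=\langle\psi_j\psi_j'\rangle_j.\tag{3}$$

A *local moment of size $N$* is a function

$$\Gamma(z)=N\,E[\phi(Z)Y^e\,1\{Z\in\mathcal C(z)\}],\qquad e\in\{0,1\}.$$

Here $\phi$ is known, $|\phi|\le1$, and $\mathcal C(z)$ is the cell containing $z$ in a partition into $N$ congruent cubes or strips. If $\phi(t,x)=\phi_T(t)\phi_X(x)$ and $A_j(z)=A_T\times A_X$, then

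$$\langle\phi\rangle_j(z)=2^{jd_T}E[\phi_T(T)1\{T\in A_T\}]\cdot 2^{jd_X}E[\phi_X(X)1\{X\in A_X\}].\tag{4}$$

In particular, $G_j=G_{T,j}\otimes G_{X,j}$, and the entries of the two factors are strip moments of size at most $2^{jd_X}$.

### 2.2. An estimator with more than $n$ cells

Let $q$ be the smallest integer with $2^{qd}\ge n$. Choose a small $\epsilon>0$ and a level $J\ge q$, and put

$$p=\lfloor(1-\epsilon)q\rfloor,\qquad K=2^{Jd}.$$

The construction has three steps.

*Expansion.* Define $v=1-\bar r/r_0$ and $U=(1-v)(\mu-\bar\mu)$. We have $(1-v)(1+v+v^2+v^3)=1-v^4$ and $\int U\,dQ=E[\bar r(\mu-\bar\mu)]=0$. Hence

$$\theta=\int\bar\mu\,dQ+\sum_{m=1}^3\int Uv^m\,dQ+\int(\mu-\bar\mu)v^4\,dQ.\tag{5}$$

Let $\Delta_q=\Pi_q$, let $\Delta_j=\Pi_j-\Pi_{j-1}$ for $q<j\le J$, and let $\Delta_{J+1}=I-\Pi_J$. These operators sum to the identity. Thus $\int Uv^m\,dQ$ is the sum of

$$I_{\mathbf j}=\int(\Delta_{j_0}U)\prod_{l=1}^m(\Delta_{j_l}v)\,dQ,\qquad \mathbf j=(j_0,\ldots,j_m)\in\{q,\ldots,J+1\}^{m+1}.$$

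*Truncation.* Write $\sum^*$ and $\prod^*$ for a sum and a product that omit one largest term. We discard the last integral in (5), and retain $I_{\mathbf j}$ if and only if

$${\sum_l}^*(j_l-p)\le J-p.\tag{6}$$

Let $\theta_K$ be the sum of $\int\bar\mu\,dQ$ and the retained terms.

*Estimation.* Substitute (2)–(4) into $\theta_K$. This writes it as a signed sum of Lebesgue integrals of products (Lemma 1 in the appendix). Each factor is a local moment or an entry of $G^{-1}$, where $G$ is one of $H$, $G_{T,j}$ and $G_{X,j}$.

Split the sample into a fixed, sufficiently large number of folds of equal size. On the first fold, compute the sample analog $\hat G$ of each such $G$. Reset it to the identity on any cell where its smallest eigenvalue is below a small constant $\lambda_0>0$. Replace $G^{-1}$ by

$$G^\sharp=\hat G^{-1}\sum_{k=0}^{k_0-1}(I-G\hat G^{-1})^k,\qquad k_0=\lceil3/\epsilon\rceil.\tag{7}$$

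Given the first fold, this is a polynomial in local moments. Expand all products. Within each product, estimate the local moments by sample averages over distinct remaining folds. The resulting sum is the estimator $\hat\theta_K$.

Exactly one factor in each product involves $Y$. Therefore

$$\hat\theta_K=\sum_{i=1}^n\hat w_iY_i,\tag{8}$$

where the weights $\hat w_i$ depend only on the treatments and covariates. They may be negative.

### 2.3. Theoretical properties

For $a>0$, let $\|f\|_{C^a}$ be the Hölder norm. It is the largest supremum norm of the derivatives of order at most $\lceil a\rceil-1$, plus the largest Hölder seminorm, with exponent $a-\lceil a\rceil+1$, of those of order $\lceil a\rceil-1$. Fix $a,b>0$ and $M\ge2$. Let $\mathcal P$ be the set of laws that satisfy the following conditions.

**Assumption.**

- **(i):** *$f_T$, $f_X$ and $r_0$ take values in $[1/M,M]$.*
- **(ii):** *$\|r_0\|_{C^a}\le M$.*
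- **(iii):** *$\|\mu\|_{C^b}\le M$ and $E[Y^2|Z]\le M^2$.*

None of $f_T$, $f_X$ and $f_{TX}$ is required to be continuous. Define

$$s=a+b,\qquad d_0=d(1-a/b),\qquad d_*=\max\{d_X,d_0\}.$$

Then $d/2\le d_*<d$, and $d_*=d_X$ if and only if $a/b\ge d_T/d$.

**Theorem 1.** *(Risk of the estimator) Fix $\eta\in(0,1)$. Take $\ell=\lceil\max\{a,b\}\rceil$, $\epsilon=b\eta/\{12(b+3a)\}$, and $\lambda_0$ sufficiently small in terms of $(d,\ell,M)$. There is a constant $C$ such that, for all large $n$ and all $K=2^{Jd}$ with*

$$n\le K\le n^{(1-\eta)d/d_*},\tag{9}$$

*we have*

$$\sup_{\mathcal P}\{E(\hat\theta_K-\theta)^2\}^{1/2}\le C\left(K^{-s/d}+\frac{\sqrt K}{n}\right).\tag{10}$$

The right side of (10) is the familiar bound for a bilinear functional under a known design. Theorem 1 shows that it holds with unknown rough marginals, for a number of cells polynomially larger than $n$. If $d_T=d_X$ and $a\ge b/2$, the number of cells can be almost $n^2$.

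For use in Section 3, we state the lower bounds with a weight. Let $\omega\ge0$ be a continuous function on $\mathcal T$ that is not identically zero, and put $\theta_\omega=\int\omega(t)\mu(t,x)\,dQ$. Let $R_n(\omega)$ be the minimax mean absolute error for $\theta_\omega$ over the laws in $\mathcal P$ with $f_T\equiv1$.

**Theorem 2.** *(Lower bounds) There is a constant $C$ such that the following hold for all large $n$.*

- **(a):** *$R_n(\omega)\ge C^{-1}\max\{n^{-1/2},n^{-2s/(d+2s)}\}$.*
- **(b):** *$R_n(\omega)\ge n^{-s/d_X}\exp(-C\sqrt{\log n})$.*
- **(c):** *If $s\le d_0-d/2$, then $R_n(\omega)\ge C^{-1}n^{-3s/(d+d_0+2s)}$.*

*Parts (a) and (c) remain true if $f_X\equiv1$ is also imposed.*

Part (b) comes from roughness of the covariate density. Part (c) comes from a ratio that is much rougher than the regression. Together with Theorem 1, they yield the main result. Let $R_n=\inf_{\hat\theta}\sup_{\mathcal P}E|\hat\theta-\theta|$, where the infimum is over all estimators.

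**Theorem 3.** *(Minimax rates) Let $a,b>0$.*

- **(a):** *If $s\ge d/2$, then $R_n\asymp n^{-1/2}$.*
- **(b):** *If $d_*-d/2<s<d/2$, then $R_n\asymp n^{-2s/(d+2s)}$. If $s=d_*-d/2$, the same rate holds up to a factor $n^{o(1)}$.*
- **(c):** *If $s<d_*-d/2$, then for some $\tau>0$ and all large $n$,*
$$n^{-2s/(d+2s)+\tau}\le R_n\le n^{-s/d_*+o(1)}.$$

*Moreover, if $a/b\ge d_T/d$, then for every value of $s$,*

$$\lim_{n\to\infty}\frac{-\log R_n}{\log n}=\min\left\{\frac12,\ \frac{2s}{d+2s},\ \frac{s}{d_X}\right\}.\tag{11}$$

Thus root-$n$ estimation is possible if and only if $s\ge d/2$. Below that threshold, the exponent is $2s/(d+2s)$ if and only if

$$s\ge\frac{d_X-d_T}{2}\qquad\text{and}\qquad\frac ab\ge\frac12-\frac sd.$$

**Remark 1.** (Cost of not knowing the marginals) If the marginals are known, strip moments and the matrices $G_j$ need not be estimated. The proof of Theorem 1 then applies with $d_*$ replaced by $\max\{d/2,d_0\}$. For $a\ge b/2$, the worst-case rate with known marginals is therefore $n^{-2s/(d+2s)}$ for every $s<d/2$. In this range of $a/b$, ignorance of the marginals changes the exponent exactly when $s<(d_X-d_T)/2$.

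**Remark 2.** (Comparison with a general density ratio) Suppose instead that $Q$ is an unknown law without product structure, from which we observe a second sample of size $n$. Keep the densities bounded above and away from zero, and keep Assumptions (ii) and (iii) with $r_0=dQ/dP$. The minimax risk for $\int\mu\,dQ$ is then at least $n^{-s/d}\exp(-C\sqrt{\log n})$, as shown at the end of Appendix A.2. By Theorem 3, the marginals to joint ratio permits a polynomially faster rate for all $a,b>0$ with $s<d/2$.

**Remark 3.** (Scope) The estimator is designed to establish attainable rates, and its tuning uses $(a,b,M)$. We make no claim about its asymptotic variance or its performance in small samples.

## 3. Applications to causal inference

Let $Y(t)$ be the potential outcome at treatment level $t$, with $Y=Y(T)$. Suppose that $Y(t)$ is independent of $T$ given $X$. For a loss $L$ and a working model $g(t;\beta)$, Ai *et al.* (2021) define $\beta_0$ as the minimizer of $\int E[L(Y(t)-g(t;\beta))]f_T(t)\,dt$. The first-order condition is $\Psi(\beta_0)=0$, where

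$$\Psi(\beta)=E[r_0(Z)W(\beta)],\qquad W(\beta)=L'(Y-g(T;\beta))\frac{\partial g(T;\beta)}{\partial\beta}.$$

Because the weights in (8) do not involve the outcomes, they can be used for all $\beta$ at once. Define

$$\hat\beta\in\arg\min_{\beta\in\mathcal B}\Big\|\sum_{i=1}^n\hat w_iW_i(\beta)\Big\|.$$

**Assumption.**

- **(iv):** *$\mathcal B\subset\mathbb R^D$ is a compact box with nonempty interior. For each $k\in\{0,1\}^D$, the derivative $\partial_\beta^kW(\beta)$ is continuous in $\beta$ and has an integrable envelope. For each such $k$ and each $\beta\in\mathcal B$, every coordinate of this derivative satisfies Assumption (iii) in place of $Y$.*
- **(v):** *$\beta_0\in\mathcal B$, $\Psi(\beta_0)=0$, and $\|\Psi(\beta)\|\ge\|\beta-\beta_0\|/M$ on $\mathcal B$.*

**Proposition 1.**

- **(a):** *Under Assumptions (i), (ii), (iv) and (v), and with the tuning of Theorem 1, $E\|\hat\beta-\beta_0\|\le C(K^{-s/d}+\sqrt K/n)$ for all large $n$.*
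- **(b):** *Let $L(y)=y^2/2$ and $g(t;\beta)=u(t)'\beta$, where $u$ is a fixed vector of linearly independent, infinitely differentiable functions on $\mathcal T$. For each fixed $\alpha\in\mathbb R^D\setminus\{0\}$, the minimax risk for $\alpha'\beta_0$ over $\mathcal P$ satisfies all conclusions of Theorem 3.*

In part (b), $u(t)'\beta_0$ is the least square approximation to the dose-response curve $E[Y(t)]$, and the working model need not be correct. Taking $u(t)=(1,t)'$ shows that the rates apply to the slope, and not only to the mean level (1).

## Appendix A. Mathematical appendix

Throughout, $n$ is large. The letter $C$ denotes constants that do not depend on $n$, $K$ or the law in $\mathcal P$.

### A.1. Proof of Theorem 1

By Assumption (i), the densities of $P$ and $Q$ lie in $[M^{-3},M^3]$. Hence the eigenvalues of $H$, $G_{T,j}$ and $G_{X,j}$ are bounded above and away from zero. We take $\lambda_0$ to be at most half of this lower bound. It follows that the projections in (2) and (3) are bounded in the supremum norm on each cube. They also reproduce polynomials of degree $\ell$. By Assumptions (i) and (iii), all local moments are uniformly bounded.

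Put $\Lambda=J-p$ and $\gamma=b\eta q/3$. Condition (9) gives $q\le J\le(1-\eta)qd/d_*$, and the choice of $\epsilon$ gives $p\ge(1-\eta)q+\eta q/3$. Since $d_*\ge d/2$ and $d_*\ge d_0$, we obtain

$$J\le2p,\qquad (b-a)J\le(1-\eta)bq\le bp-\gamma.\tag{12}$$

In terms of $\Lambda$, these inequalities give

$$\Lambda\le p,\qquad b\Lambda\le a(p+\Lambda)-\gamma\le2ap-\gamma.\tag{13}$$

**Step 1: Sizes of the components.** Rescale a cube of level $p$ to the unit cube. The difference between $r_0$ and its Taylor polynomial then has $C^a$ norm at most $C2^{-pa}$. Its projection is a polynomial with supremum norm at most $C2^{-pa}$, and all norms on polynomials of fixed degree are equivalent. So the rescaled $r_0-\bar r$ has $C^a$ norm at most $C2^{-pa}$. The same holds for $v=(r_0-\bar r)/r_0$, because $1/r_0$ has bounded $C^a$ norm.

Likewise, the rescaled $\mu-\bar\mu$ has $C^b$ norm at most $C2^{-pb}$. The rescaled product $v(\mu-\bar\mu)$ therefore has $C^{\min\{a,b\}}$ norm at most $C2^{-ps}$. Taylor approximation on subcubes gives, for $p\le j\le J$,

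$$\|v-\Pi_jv\|_\infty\le C2^{-ja},\qquad
\|U-\Pi_jU\|_\infty\le C\left(2^{-jb}+2^{-ps-(j-p)\min\{a,b\}}\right)\le C2^{-jb}.$$

The last inequality is immediate if $a\ge b$. If $a<b$, it follows from $(b-a)j\le bp$, which holds by (12). Thus

$$\|\Delta_jv\|_\infty\le C2^{-ja},\qquad\|\Delta_jU\|_\infty\le C2^{-jb}\qquad(q<j\le J+1).\tag{14}$$

For $j=q$, the corresponding bounds are $C2^{-pa}$ and $C2^{-pb}$.

**Step 2: Truncation error.** The last integral in (5) is at most $C2^{-p(b+4a)}$ in absolute value. By (13),

$$p(b+4a)-sJ=3ap-a\Lambda-b\Lambda\ge\gamma,$$

so this integral is $O(2^{-sJ})$. For $m=1$, the only discarded index is $(J+1,J+1)$. Its term is $O(2^{-sJ})$ by (14).

Now let $m\in\{2,3\}$ and let $\mathbf j$ violate (6). Put $x_l=j_l-p\ge0$ and $S=bj_0+a\sum_{l\ge1}j_l$. By Step 1 and the choice of $\epsilon$,

$$|I_{\mathbf j}|\le C2^{(q-p)(b+3a)}2^{-S}\le C2^{\gamma/4-S}.\tag{15}$$

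We also have the identity

$$S-sJ=(m-1)ap-b\Lambda+bx_0+a\Big(\sum_{l\ge1}x_l-\Lambda\Big).\tag{16}$$

Its last term is positive, because $\sum_{l\ge1}x_l\ge\sum^*_lx_l>\Lambda$. We show that $S-sJ\ge\gamma/2$, using (13) in each of three cases.

- If $m=3$, then (16) is at least $2ap-b\Lambda\ge\gamma$.
- If $m=2$ and $x_0\ge\Lambda/2$, then (16) is at least $ap-b\Lambda/2\ge\gamma/2$.
- If $m=2$ and $x_0<\Lambda/2$, note that every pair among $x_0,x_1,x_2$ has sum greater than $\Lambda$. Hence $x_1+x_2>2(\Lambda-x_0)$, and (16) is at least $ap-b\Lambda+bx_0+a(\Lambda-2x_0)$. This expression is affine in $x_0$. It is at least $\gamma$ at $x_0=0$, and at least $\gamma/2$ at $x_0=\Lambda/2$.

By (15), each discarded term with $m\ge2$ is $O(2^{-sJ-\gamma/4})$. There are $O(\log^4n)$ such terms, and $\gamma\asymp\log n$. Therefore

$$|\theta_K-\theta|\le C2^{-sJ}=CK^{-s/d}.\tag{17}$$

**Step 3: Representation by local moments.** Call the following functions *light*:

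- cube moments of level $p$;
- strip moments of level at most $J$;
- entries of $H^{-1}$, $G_{T,j}^{-1}$ and $G_{X,j}^{-1}$ for $j\le J$.

Every light moment has size at most $Cn^{1-\epsilon}$. Indeed, $2^{pd}\le2^dn^{1-\epsilon}$, and (9) gives $2^{Jd_X}\le n^{1-\eta}$. Apart from ensuring $d_*\ge d/2$, this is the only use of $d_*\ge d_X$.

**Lemma 1.** *The integral $\int\bar\mu\,dQ$ and each retained $I_{\mathbf j}$ are signed sums of boundedly many Lebesgue integrals of products, each with boundedly many factors. All factors are light, except that a product for $I_{\mathbf j}$ may also contain, for each $l$, one cube moment of level at most $j_l$. Exactly one factor in each product involves $Y$.*

*Proof.* Let $\phi$ denote any product of boundedly many entries of the vectors $\psi_j$. It has the form $\phi_T(t)\phi_X(x)$, with both factors bounded by one. By (4), $\langle\phi\rangle_j$ is a product of two light moments for $j\le J$. By (2), the coefficients of $\bar r$ and $\bar\mu$ are therefore polynomials in light functions. Since $\int\bar\mu\,dQ=\int\langle\bar\mu\rangle_p\,dz$, the claim holds for this integral.

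Next, $dQ=r_0\,dP$ gives

$$\langle\phi v\rangle_j=\langle\phi\rangle_j-[\phi\bar r]_j,\qquad\langle\phi U\rangle_j=[\phi\bar r(Y-\bar\mu)]_j.\tag{18}$$

For $p\le j\le J$, the coefficients of $\bar r$ and $\bar\mu$ are constant on cubes of level $j$, so they can be taken outside the brackets. Each expression in (18) is thus a signed sum of products of light functions and at most one further cube moment, of level $j$. By (3) and $G_j^{-1}=G_{T,j}^{-1}\otimes G_{X,j}^{-1}$, the same is true of the coefficients of $\Pi_jv$ and $\Pi_jU$.

A retained $\mathbf j$ has at most one entry equal to $J+1$. After the operators $\Delta_{j_l}$ are expanded, each integrand $f$ in $I_{\mathbf j}$ is therefore a product of projections and at most one unprojected $U$ or $v$. Write $\int f\,dQ=\int\langle f\rangle_J\,dz$, and take the coefficients of the projections outside $\langle\cdot\rangle_J$. What remains is $\langle\phi\rangle_J$, $\langle\phi v\rangle_J$ or $\langle\phi U\rangle_J$, which we have just treated. Finally, $U$ occurs once in $I_{\mathbf j}$, and each term of $\langle\phi U\rangle_j$ contains exactly one moment involving $Y$. $\square$

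**Step 4: Replacing the inverses.** Each entry of a sample Gram matrix is an average of variables that are bounded by $N$ and have variance at most $CN$, where $N\le Cn^{1-\epsilon}$. By Bernstein's inequality, it deviates from its mean by more than $n^{-\epsilon/3}$ with probability at most $2\exp(-n^{\epsilon/3}/C)$. There are $O(n\log n)$ entries over all cells and levels. So, with probability at least $1-n^{-2}$, no matrix is reset and $\|\hat G-G\|\le Cn^{-\epsilon/3}$ for all of them.

From (7),

$$G^{-1}-G^\sharp=G^{-1}(I-G\hat G^{-1})^{k_0}.$$

This is $O(n^{-1})$ on the event above. It is always $O(1)$, since $\hat G^{-1}$ is bounded by construction. Let $\theta_K^\sharp$ be the result of substituting $G^\sharp$ for $G^{-1}$ in Lemma 1. There are $O(\log^4n)$ products, all with bounded factors, so

$$\{E(\theta_K^\sharp-\theta_K)^2\}^{1/2}\le Cn^{-1}\log^4n.\tag{19}$$

**Step 5: Variance.** Condition on the first fold. Distinct factors of a product use distinct folds, so the conditional mean of $\hat\theta_K$ is $\theta_K^\sharp$.

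**Lemma 2.** *Let $\Gamma_1,\ldots,\Gamma_k$ be local moments of sizes $N_1,\ldots,N_k$, with $k$ bounded. Let $\hat\Gamma_l$ be their sample analogs on independent folds of size proportional to $n$. For any bounded nonrandom function $\zeta$,*

$$\operatorname{Var}\Big(\int\zeta\prod_l\hat\Gamma_l\,dz\Big)\le\frac{C\|\zeta\|_\infty^2}{n}\,{\prod_l}^*\Big(1+\frac{N_l}{n}\Big).$$

*Proof.* Let $V_l(z,z')=\operatorname{Cov}(\hat\Gamma_l(z),\hat\Gamma_l(z'))$. Assumptions (i) and (iii) give

$$|V_l(z,z')|\le\frac Cn\left(N_l1\{\mathcal C_l(z)=\mathcal C_l(z')\}+1\right).$$

Hence $\|V_l\|_\infty\le CN_l/n$ and $\iint|V_l|\le C/n$. By independence, the variance equals

$$\iint\zeta(z)\zeta(z')\Big[\prod_l\{\Gamma_l(z)\Gamma_l(z')+V_l(z,z')\}-\prod_l\Gamma_l(z)\Gamma_l(z')\Big]dz\,dz'.$$

Expand the first product. Every surviving term contains at least one $V_l$. In each term, integrate the $V_l$ with the largest $N_l$, and bound all other factors by their supremum norms. $\square$

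By Lemmas 1 and 2, the estimate of $\int\bar\mu\,dQ$ has conditional standard deviation $O(n^{-1/2})$. For a retained $I_{\mathbf j}$, the conditional standard deviation is at most

$$Cn^{-1/2}\,2^{(d/2)\sum^*_l(j_l-q)}.\tag{20}$$

For $m=1$, we group the indices by $j=\min\{j_0,j_1\}$. The bounds (20) sum to at most

$$Cn^{-1/2}\sum_{j=q}^J(J+2-j)2^{(j-q)d/2}\le C\sqrt K/n.$$

For $m\ge2$, condition (6) gives $\sum^*_l(j_l-q)\le(J-q)-(q-p)$. Each bound (20) is then at most $Cn^{-\epsilon/2}\sqrt K/n$, and there are $O(\log^4n)$ of them.

By Minkowski's inequality, the conditional standard deviation of $\hat\theta_K$ is at most $C\sqrt K/n$. Combining this with (17) and (19) proves (10). $\square$

### A.2. Proof of Theorem 2

We use $Y\in\{-1,1\}$. Relative to Lebesgue measure times the uniform law on $\{-1,1\}$, the observations have density

$$f_X(x)\{c(z)+y\,h(z)\}.\tag{21}$$

In every construction, $\int c(t,x)\,dt=1$ for all $x$, and $\int c(t,x)f_X(x)\,dx=1$ for all $t$. The marginals are therefore $1$ and $f_X$, and we have $r_0=1/c$ and $\mu=h/c$.

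For each $\sigma\in\{-1,1\}$, we construct a prior on such laws. Suppose that $\sigma\theta_\omega\ge\rho$ with prior probability at least $7/8$ for both values of $\sigma$. Suppose also that the two mixture laws of the sample are within $1/2$ in total variation. Then the two error probabilities of the test based on the sign of an estimator sum to at least $1/2$. It follows that $R_n(\omega)\ge\rho/8$ (cf. Tsybakov, 2009, Section 2.7.4).

The domain will be split into $N_0$ blocks, each of probability $1/N_0$ under every law considered. The random parameters are independent across blocks. The block labels of the observations then have the same law under both mixtures, and the blocks are independent given the labels.

Let $L_{\sigma,k}$ be the mixture density of $k$ observations in one block, relative to the uniform law. If $L_{\sigma,k}\ge2^{-k}$, we can bound the Kullback-Leibler divergence in each block by the chi-square divergence. The divergence between the two mixtures is then at most

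$$N_0\sum_{k\ge1}\frac{(2n/N_0)^k}{k!}\int(L_{+,k}-L_{-,k})^2,\tag{22}$$

where the integral is with respect to the uniform law. By Pinsker's inequality, it suffices to make (22) at most $1/2$.

Fix a smooth function $\varphi$ with compact support in $(0,1)^d$ and $|\varphi|\le1$. Choose it to be odd about $1/2$ in each coordinate, and equal to $+1$ and $-1$ on two dyadic subcubes of equal size. We call these subcubes its plateaus. Let $\varphi_A$ be its rescaling to a cube $A$.

We repeatedly use the following fact. Take smooth, compactly supported functions with uniformly bounded derivatives, and rescale them to disjoint cubes of side $2^{-j}$. Their sum has $C^a$ norm $O(2^{ja})$ and $C^b$ norm $O(2^{jb})$. In each construction below, this shows that (21) belongs to $\mathcal P$ when the constant $\kappa>0$ is small. All random signs are independent and uniform.

**Part (a).** The bound $n^{-1/2}$ follows from the two laws with $f_X=c=1$ and $h=\sigma\kappa n^{-1/2}$. It remains to treat $s<d/2$. Let the blocks be the $N_0=2^{jd}$ cubes of level $j$, where $j$ is minimal with $N_0\ge n^{2d/(d+2s)}$. In particular, $N_0\ge n$. With random signs $\lambda_A$, put

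$$F=\sum_A\lambda_A\varphi_A,\qquad f_X=1,\qquad c=1+\delta F,\qquad h=-\sigma\delta'F,$$

where $\delta=\kappa2^{-ja}$ and $\delta'=\kappa2^{-jb}$. Reflection of $x_1$ within each cube gives

$$\sigma\theta_\omega=\delta\delta'\int\frac{\omega F^2}{1-\delta^2F^2}\,dz\ge\delta\delta'/C,$$

because $\int\omega F^2\to\int\omega\int\varphi^2>0$.

Expand

$$L_{\sigma,k}=E_\lambda\prod_{i=1}^k\{1+\lambda\varphi_A(z_i)(\delta-\sigma\delta'y_i)\}.$$

Only terms of even total degree in $(\delta,\delta')$ survive. Those that depend on $\sigma$ are odd in $\delta'$, and hence also odd in $\delta$. So $L_{+,1}=L_{-,1}$ and $|L_{+,k}-L_{-,k}|\le2\cdot3^k\delta\delta'$. The bound (22) is at most $Cn^2(\delta\delta')^2/N_0\le C\kappa^4$. Since $\delta\delta'\asymp n^{-2s/(d+2s)}$, part (a) follows.

**Part (b).** Let $m=\lceil\sqrt{\log n}\rceil$. Divide $\mathcal X$ into $N_0=2^{jd_X}$ cubes $B$, where $j$ is minimal with $N_0\ge n^{1+1/m}$. The blocks are the strips $\mathcal T\times B$.

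Split each $B$ into two halves. Let $\chi_B(x)$ be a rescaled copy of a fixed nonzero smooth bump, bounded by one. Choose it to be supported inside the first half and odd in $x_1$ about the center of that half. Draw independent $\nu_B\sim\mathrm{Binomial}(m,1/2)$, and put $\xi_B=1/2+\nu_B/m$. Set $f_X=\xi_B$ on the first half of $B$ and $f_X=2-\xi_B$ on the second. On $\mathcal T\times B$, put

$$F=\lambda_B\cos(\pi t_1)\chi_B(x),\qquad c=1+\frac{\delta F}{\xi_B},\qquad h=-\sigma(-1)^{\nu_B}\frac{\delta'F}{\xi_B},$$

with $\delta=\kappa2^{-ja}$ and $\delta'=\kappa2^{-jb}$. The marginal constraints hold because $\cos(\pi t_1)$ and $\chi_B$ integrate to zero.

On this block, (21) equals

$$f_X+F\{\delta-\sigma(-1)^{\nu_B}\delta'y\},$$

where $f_X$ is affine in $\xi_B$. The likelihood of $k$ observations therefore has the form

$$p_0(\xi_B)+\sigma(-1)^{\nu_B}p_1(\xi_B).$$

Here $p_0$ and $p_1$ are polynomials whose coefficients do not involve $\sigma$ or $\nu_B$, and $\deg p_1\le k-1$. The expectation $E[(-1)^{\nu_B}p_1(\xi_B)]$ is a multiple of an $m$-th finite difference of $p_1$, so it vanishes for $k\le m$. The total variation distance is thus at most the probability that some block contains more than $m$ observations. That probability is at most

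$$N_0(n/N_0)^{m+1}/(m+1)!\le1/2.$$

Reflection of $x_1$ gives, for a constant $\kappa_1>0$,

$$\sigma\theta_\omega=\kappa_1\delta\delta'\Big\{\frac1{N_0}\sum_B\frac{(-1)^{\nu_B}}{\xi_B}+O(\delta^2)\Big\}.$$

Using $1/\xi=\int_0^\infty e^{-u\xi}du$ and then restricting the integral to $u\ge m$, we find

$$E\frac{(-1)^{\nu_B}}{\xi_B}=\int_0^\infty e^{-u/2}\Big(\frac{1-e^{-u/m}}2\Big)^mdu\ge2e^{-m/2}4^{-m}\ge e^{-2m}.$$

Both $\delta^2$ and $N_0^{-1/2}$ are $o(e^{-2m})$. By Chebyshev's inequality, $\sigma\theta_\omega\ge\kappa_1\delta\delta'e^{-2m}/2$ with prior probability tending to one. Since $\delta\delta'\asymp n^{-(1+1/m)s/d_X}$, part (b) follows.

**Part (c).** Here $a<b$. Let $N=2^{jd}$, where $j$ is minimal with $N\ge n^{3d/(d+d_0+2s)}$. Put $j'=\lceil j(1-a/b)\rceil$. The blocks are the $N_0=2^{j'd}$ cubes $B$ of level $j'$. The hypothesis $2d_0\ge d+2s$ implies $N_0\ge N^{d_0/d}\ge n$. Since $j-j'\to\infty$, each plateau of $\varphi_B$ is a union of cubes of level $j$.

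Draw a sign $\varepsilon_B$ for each block. On $B$, let $F=\sum_A\lambda_A\varphi_A$, where the sum runs over the cubes of level $j$ in the plateau on which $\varphi_B=\varepsilon_B$. Put

$$f_X=1,\qquad c=1+\delta F,\qquad h=\sigma\delta'\sum_B\varepsilon_B\varphi_B,$$

where $\delta=\kappa2^{-ja}$ and $\delta'=\kappa2^{-j'b}$. Because $h=\sigma\delta'$ on the support of $F$,

$$\mu=h-\sigma\delta\delta'\frac{F}{1+\delta F}.$$

The first term varies on cubes of level $j'$ and has amplitude $\kappa2^{-j'b}$. The second varies on cubes of level $j$ and has amplitude of order $\delta\delta'\le\kappa^22^{-jb}$. Both therefore have small $C^b$ norm. Since $\int\omega h\,dz=0$, reflection gives

$$\sigma\theta_\omega=\delta'\delta^2\int\frac{\omega F^2}{1-\delta^2F^2}\,dz\ge\delta'\delta^2/C.$$

Now expand

$$L_{\sigma,k}=E\prod_{i=1}^k\{1+\delta F(z_i)+\sigma\delta'\varepsilon_By_i\varphi_B(z_i)\}.$$

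A term that depends on $\sigma$ is odd in $\delta'$. If it has no factor $\delta F(z_i)$, it vanishes on averaging over $\varepsilon_B$. Otherwise, it vanishes on averaging over the $\lambda_A$, unless two of these factors come from the same cube of level $j$. Hence $L_{+,k}=L_{-,k}$ for $k\le2$, and

$$|L_{+,k}-L_{-,k}|\le2\cdot3^k\delta'\delta^2\,1\{\text{two of the }z_i\text{ share a cube of level }j\}.$$

Under the uniform law, this event has probability at most $k^2N_0/N$. Since $\delta'\delta^2\asymp\kappa^3N^{-s/d}$, the bound (22) is at most

$$C\frac{n^3(\delta'\delta^2)^2}{N_0N}\le C\kappa^6n^3N^{-(d+d_0+2s)/d}\le C\kappa^6.$$

The separation is of order $N^{-s/d}\asymp n^{-3s/(d+d_0+2s)}$, which proves part (c). $\square$

**The bound in Remark 2.** Repeat part (b) for the $2n$ pooled observations, with cubes $B$ of $[0,1]^d$ as blocks and $F=\lambda_B\chi_B(z)$. Let $P$ have density $f$ equal to $\xi_B$ and $2-\xi_B$ on the two halves of $B$. Let $Q$ have density $f+\delta F$, and put $\mu=\sigma(-1)^{\nu_B}\delta'F/\xi_B$. Then $r_0=1+\delta F/\xi_B$, and the block likelihood has the same polynomial form as before. Also,

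$$\int\mu\,dQ=\sigma\delta\delta'\sum_B(-1)^{\nu_B}\xi_B^{-1}\int\chi_B^2.$$

The same argument gives the bound with $d$ in place of $d_X$. $\square$

### A.3. Proof of Theorem 3

For the upper bounds, we apply Theorem 1 in three cases.

- If $s\ge d/2$, take $J=q$. Condition (9) holds for small $\eta$, because $d_*<d$. The risk is $O(n^{-1/2})$.
- If $d_*-d/2<s<d/2$, take $K\asymp n^{2d/(d+2s)}$. Condition (9) holds for small $\eta$, because $1<2d/(d+2s)<d/d_*$. The risk is $O(n^{-2s/(d+2s)})$.
- If $s\le d_*-d/2$, take the largest $K$ allowed by (9). The first term of (10) dominates, so the risk is $O(n^{-(1-\eta)s/d_*})$ for every small $\eta>0$. At $s=d_*-d/2$, we have $s/d_*=2s/(d+2s)$.

Theorem 2(a), with $\omega\equiv1$, gives the matching lower bounds in parts (a) and (b). In part (c), we have $d+2s<2d_*$. If $d_*=d_X$, then $s/d_X<2s/(d+2s)$, and Theorem 2(b) applies. If $d_*=d_0$, then $3s/(d+d_0+2s)<2s/(d+2s)$, and Theorem 2(c) applies.

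Finally, $a/b\ge d_T/d$ means that $d_*=d_X$. The upper bound in part (c) then matches Theorem 2(b) in exponent, which gives (11). $\square$

### A.4. Proof of Proposition 1

Let $\hat\Psi(\beta)=\sum_i\hat w_iW_i(\beta)$. The fundamental theorem of calculus, applied in each coordinate, gives

$$\sup_{\mathcal B}\|\hat\Psi-\Psi\|\le C\sum_{k\in\{0,1\}^D}\int_{\mathcal B}\|\partial^k(\hat\Psi-\Psi)(\beta)\|\,d\beta.$$

By Assumption (iv), differentiation and expectation can be exchanged, and Theorem 1 applies to each coordinate of $\partial^kW(\beta)$. The expectation of the right side is therefore at most $C(K^{-s/d}+\sqrt K/n)$. Assumption (v) and the definition of $\hat\beta$ give

$$\|\hat\beta-\beta_0\|\le M\|\Psi(\hat\beta)\|\le2M\sup_{\mathcal B}\|\hat\Psi-\Psi\|.$$

This proves part (a).

In part (b), $W(\beta)=u(T)\{Y-u(T)'\beta\}$ and $\Psi(\beta)=E[u(T)u(T)'](\beta_0-\beta)$. Uniformly over $\mathcal P$, the eigenvalues of this matrix are bounded away from zero and $\beta_0$ is bounded. Assumptions (iv) and (v) thus hold for a large box and a larger constant $M$. Part (a) gives the upper bounds.

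For the lower bounds, note that $f_T\equiv1$ implies

$$\alpha'\beta_0=\int u_*(t)\mu(t,x)\,dQ,\qquad u_*=\alpha'\Big(\int uu'\,dt\Big)^{-1}u\not\equiv0.$$

Take any law in $\mathcal P$ with $f_T\equiv1$, and replace $Y$ by $\kappa u_*(T)Y$. For a small fixed $\kappa$, the new law is again in $\mathcal P$. Its value of $\alpha'\beta_0$ equals $\kappa\theta_\omega$ under the original law, with $\omega=u_*^2$. Hence the minimax risk for $\alpha'\beta_0$ is at least $\kappa R_n(u_*^2)$. Theorem 2 and the argument of Appendix A.3 complete the proof. $\square$
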